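\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\A}{\mathsf A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\Gls}{\mathcal G_{l,s}}
\newcommand{\toD}{\overset{\mathcal D}{\longrightarrow}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title[The loss of two degrees of freedom]{Quantile correlation tests and the loss of two degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62F05, 62E20, 62G30, 60F05}
\keywords{Correlation test, Shapiro--Wilk test, Wasserstein distance, log-concave density, Karhunen--Lo\`eve expansion, spacings.}

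\begin{abstract}
We find all location-scale families and all positive weights, subject to two integrability conditions, for which the weighted quantile correlation test loses two degrees of freedom. With a continuous, strictly positive weight only the normal and the inverse gamma families occur. We then extend the correlation test of normality in a different way to every continuous log-concave density $g=G'$ with finite Fisher information. The new statistic is the minimum of a transport divergence, and the minimization subtracts exactly the likelihood ratio statistic. Put $r=g/(G(1-G))$. If $\int r'^2/r^3<\infty$, the centred limit is a weighted chi-square series from which estimation deletes the two leading terms, and the sample spacings are contiguous to independent exponential variables. Otherwise the limit is normal, the local power is trivial, and the spacings are asymptotically singular to these exponentials. For strictly log-concave $g$ the test is consistent against every nondegenerate alternative.
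\end{abstract}

\maketitle

\section{Introduction}

The correlation statistic
\be\label{eq:normal}
V_n=1-\frac1{s_n^2}\left[\int_0^1Q_n(t)\Phi^{-1}(t)\dd t\right]^2,
\ee
where $Q_n$ is the sample quantile function and $s_n^2$ the sample variance, descends from the normality test of Shapiro and Wilk \cite{SW}. De Wet and Venter \cite{WV} found the limit law of a statistic of this kind. Del Barrio, Cuesta-Albertos, Matr\'an and Rodr\'{\i}guez-Rodr\'{\i}guez \cite{BCMR} obtained \eqref{eq:normal} from the $L_2$-Wasserstein distance between the sample and the normal family. After centring, $nV_n$ converges to $\sum_{k\ge3}(Z_k^2-1)/k$, with independent standard normal $Z_k$. For the distance to a fixed normal law the same series starts at $k=1$. Estimating two parameters thus deletes two terms, as in the chi-square test. This is called the \emph{loss of two degrees of freedom}.

The unweighted test does not carry over well to other families. The loss of degrees of freedom is particular to the normal law \cite{BCM}, and for the logistic and extreme value laws unweighted correlation tests have zero asymptotic efficiency \cite{ML}. Cs\"org\H o \cite{Cs} and de Wet \cite{W1,W2} therefore inserted weights. Further limit theorems for weighted distances, under smoothness and regular variation assumptions, are in \cite{BGU}. De Wet found one weight that deletes a term for location and another that does so for scale; see also \cite{WH}. Balogh and Krauczi \cite{BK} used the location weight for the logistic family with both parameters unknown. Their limit series has a non-diagonal correction, and in their simulations the test was weaker than its competitors against most alternatives.

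This leaves two questions. For which families does one weight serve both parameters? For the others, what is the counterpart of \eqref{eq:normal}? We answer the first for positive weights under two integrability conditions, and the second for continuous log-concave densities with finite Fisher information. In the second answer the standard deviation in \eqref{eq:normal} is read as a power of the maximized likelihood, and the normal scores are replaced by the location scores of the family. No second derivative of the density and no regular variation are assumed.

Several ingredients come from elsewhere. Our linear estimate of scale is a rank dispersion in the sense of Jaeckel \cite{J}. The transport cost is a Bregman--Wasserstein divergence \cite{KRW}, with the cost that appears in transport inequalities for log-concave measures \cite{CE}. The scalar term that we add to it, and the operator inequality in Theorem~\ref{thm:limit}, are close relatives of the dimensional improvements of the Talagrand and Brascamp--Lieb inequalities in \cite{BGG,Ha}. To our knowledge the classification, the test and its limit theory are new.

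Section~\ref{sec:weights} contains the classification. In Section~\ref{sec:test} we define the statistic and prove the main result, Theorem~\ref{thm:limit}. Section~\ref{sec:series} computes the limit for the logistic and Gumbel families. Section~\ref{sec:power} treats power and compares the logistic test with that of \cite{BK}, and Section~\ref{sec:spacings} gives the consequence for spacings. Two lemmas are proved in the Appendix.

\section{Weighted quantile correlation tests and their degrees of freedom}
\label{sec:weights}

Let $X_1,\dots,X_n$ be a sample with order statistics $X_{1,n}\le\dots\le X_{n,n}$ and empirical distribution function $F_n$. The quantile function of a distribution function $F$ is $Q_F$. Throughout, $G$ has a density $g$ that is positive on an open interval $I$ and zero elsewhere. We write $Q=Q_G$ and
\[
\Gls=\{G((\cdot-\theta)/\sigma):\theta\in\R,\ \sigma>0\}.
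\]
A Brownian bridge is denoted by $B$ and its covariance by $K(s,t)=\min(s,t)-st$.

Let $w$ be measurable and positive almost everywhere on $(0,1)$, and put $\omega=w\circ G$. Constant factors in $w$ play no role. We assume
\be\label{eq:W}
\int_I(1+x^2)\,\omega g\dd x<\infty,\qquad \int_I(1+|x|)\sqrt{G(1-G)}\,\omega\dd x<\infty .
\ee
The weighted quantile correlation statistic is
\[
V_n=\frac{\min_{\theta,\sigma}\int_0^1(Q_n-\theta-\sigma Q)^2w\dd t}{\min_\theta\int_0^1(Q_n-\theta)^2w\dd t}.
\]
In Cs\"org\H o's theorem \cite{Cs} the limit of $nV_n$ is a multiple of the squared distance, in $L^2(\omega\dd G)$, from the process $B(G(x))/g(x)$ to the affine functions. That theorem assumes the first condition in \eqref{eq:W} and
\be\label{eq:trace}
\int_I\frac{G(1-G)}{g}\,\omega\dd x<\infty ,
\ee
and these two imply the second condition. We do not assume \eqref{eq:trace}, which fails for \eqref{eq:normal}.

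The covariance operator of the process is
\[
\mathcal Cp(x)=\frac1{g(x)}\int_IK(G(x),G(y))\,p(y)\,\omega(y)\dd y .
\]
We say that $(G,w)$ \emph{loses two degrees of freedom} if $\mathcal C$ has two linearly independent affine eigenfunctions. In other words, fitting $\theta$ and $\sigma$ deletes two terms of the Karhunen--Lo\`eve expansion and leaves the others unchanged.

\begin{theorem}\label{thm:class}
Let $w>0$ almost everywhere and assume \eqref{eq:W}. Then $(G,w)$ loses two degrees of freedom if and only if, after a translation and possibly a reflection, $I=\{x:1+\kappa x>0\}$ and, up to null sets,
\be\label{eq:class}
-\frac{g'(x)}{g(x)}=\frac{c_\pm\sgn(x)\,|x|^{\beta}}{(1+\kappa x)^{\beta+1}},\qquad
\omega(x)=\mathrm{const}\cdot\frac{c_\pm|x|^{\beta-1}}{(1+\kappa x)^{\beta+2}} .
\ee
Here $\pm$ is the sign of $x$, and $\beta>0$, $\kappa\ge0$, $c_->0$, $c_+>\kappa^{\beta+1}$.

If $w$ is continuous and strictly positive, only two cases remain up to affine maps: the normal law with constant weight, and the inverse gamma densities proportional to $y^{-a}e^{-a/y}$, $y>0$, $a>1$, with $\omega(y)=y^{-3}$.
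\end{theorem}

\begin{rem}
The logistic, Gumbel and Student densities are not of the form \eqref{eq:class}. So no other positive weight would have deleted two terms in \cite{BK}.

Moreover, none of the pairs \eqref{eq:class} satisfies \eqref{eq:trace}. At the left end of $I$ we have $G/g\sim g/g'$, so the integrand in \eqref{eq:trace} is of exact order $1/|x(1+\kappa x)|$ there. Hence no test with a positive weight that is covered by Cs\"org\H o's theorem loses two degrees of freedom.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:class}]
For affine $p$ put $Y_p(t)=\int_IK(t,G(y))p(y)\omega(y)\dd y$. By \eqref{eq:W}, $Y_p$ is continuously differentiable on $(0,1)$ and tends to $0$ at both ends. Also $Y_p'\circ G$ is locally absolutely continuous with derivative $-p\omega$.

Let $p_1,p_2$ be independent affine eigenfunctions. Their eigenvalues are nonnegative, and they are not zero because $Y_{p_i}\not\equiv0$. So $gp_i=\beta_iY_{p_i}(G)$ almost everywhere, where we may assume $0<\beta_1\le\beta_2$.

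The constant $1$ is a combination of $p_1$ and $p_2$. Thus $g$ has a version $Y_p(G)$ with $p$ affine. This version tends to $0$ at both ends of $I$ and solves $g'=-\psi g$, where $\psi=-Y_p'(G)$ is locally absolutely continuous. In particular it is positive on $I$. One differentiation of the eigenvalue equations gives $p_i'-\psi p_i=\beta_iY_{p_i}'(G)$, and a second gives
\be\label{eq:ode}
(\psi p_i)'=\beta_ip_i\omega,\qquad i=1,2 .
\ee
Normalize so that the constant $p_1p_2'-p_2p_1'$ equals $1$. Then \eqref{eq:ode} yields
\be\label{eq:cross}
\psi=(\beta_2-\beta_1)p_1p_2\,\omega .
\ee
If $\beta_1=\beta_2$, then $\psi=0$, and \eqref{eq:ode} forces $\omega=0$. Hence $\beta_1<\beta_2$, and $p_1,p_2$ are orthogonal in $L^2(\omega\dd G)$.

Put $\beta=\beta_1/(\beta_2-\beta_1)$. By \eqref{eq:ode} and \eqref{eq:cross}, $(\psi p_1)'=\beta\,\psi p_1/(p_1p_2)$. The logarithmic derivative of $p_2/p_1$ is $1/(p_1p_2)$. Therefore
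\[
\psi p_1=c\,|p_2/p_1|^\beta
\]
on each component of $I\cap\{p_1p_2\ne0\}$, and each constant $c$ is nonzero by \eqref{eq:cross}. Since $\psi$ is locally bounded, $p_1$ has no zero in $I$. By orthogonality $p_2$ has one, and we move it to the origin. We may then take $p_1=1+\kappa x$ and $p_2=x$, with $\kappa\ge0$ after a reflection.

This gives \eqref{eq:class} on $I$, the signs being fixed by \eqref{eq:cross}. As $g$ vanishes at the ends of $I$, this interval is all of $\{1+\kappa x>0\}$. If $\kappa>0$, then $g(x)$ is of exact order $x^{-c_+/\kappa^{\beta+1}}$ at infinity, so integrability means $c_+>\kappa^{\beta+1}$.

Conversely, the pairs \eqref{eq:class} satisfy \eqref{eq:W}. Take the constant in $\omega$ to be $1$. Then \eqref{eq:ode} holds for $p_1=1+\kappa x$ and $p_2=x$, with $\beta_1=\beta$ and $\beta_2=\beta+1$. So $gp_i-\beta_iY_{p_i}(G)$ is an affine function of $G$. It tends to $0$ at both ends of $I$, and hence vanishes.

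Finally, a continuous, strictly positive weight requires $\beta=1$ and $c_+=c_-$. The case $\kappa=0$ is normal. For $\kappa>0$ substitute $y=1+\kappa x$ and $a=c_+/\kappa^2$.
\end{proof}

\section{A test for log-concave families and its asymptotics}
\label{sec:test}

Write $g=e^{-\rho}$, with $\rho=\infty$ off $I$, and $H=\int\rho\dd G$. We call $G$ \emph{regular log-concave} if $\rho$ is convex, $g$ is continuous on $\R$, and the right derivative $\psi$ of $\rho$ satisfies
\[
\int_I(1+x^2)\,\psi^2(x)\,g(x)\dd x<\infty .
\]
The last condition is finiteness of the Fisher information for location and scale. The function $h=g\circ Q$ has right derivative $h'=-\psi\circ Q$. It is therefore concave, with $h(0)=h(1)=0$. Consequently
\be\label{eq:h}
\frac{h(s)}{h(u)}\le\max\left(\frac su,\frac{1-s}{1-u}\right),\qquad -\frac1{1-t}\le\frac{h'(t)}{h(t)}\le\frac1t .
\ee

For a nondegenerate $F$ with finite variance define two measures of scale,
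\begin{align}
\Lambda(F)&=\int_0^1\psi(Q(t))\,Q_F(t)\dd t=\int_\R h(F(x))\dd x,\label{eq:Lambda}\\
\Sigma(F)&=\inf_{\theta\in\R,\ \sigma>0}\sigma\exp\left\{\int\rho\Big(\frac{x-\theta}\sigma\Big)\dd F(x)-H\right\}.\label{eq:Sigma}
\end{align}
The two expressions in \eqref{eq:Lambda} agree by Fubini's theorem, and the second shows that $\Lambda(F)>0$ and $\Lambda(G)=1$. Our test statistic is
\be\label{eq:T}
T_n=T(F_n),\qquad T(F)=\ln\frac{\Sigma(F)}{\Lambda(F)},
\ee
and large values are significant. If $\hat l_n$ is the log-likelihood maximized over $\Gls$, then
\[
T_n=-\frac{\hat l_n}n-H-\ln\sum_{k=1}^{n-1}h\Big(\frac kn\Big)(X_{k+1,n}-X_{k,n}).
\]
The statistic is location and scale invariant. For the normal family $\Sigma$ is the standard deviation, so $2T_n=-\ln(1-V_n)$ with $V_n$ from \eqref{eq:normal}.

The corresponding divergence from the single law $G$ is
\be\label{eq:S}
S(F)=D(F)+\Lambda(F)-1-\ln\Lambda(F),
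\ee
where
\[
D(F)=\int_0^1\big[\rho(Q_F)-\rho(Q)-\psi(Q)(Q_F-Q)\big]\dd t .
\]
For smooth $\rho$ the quadratic part of $2D(F)$ is $\int(Q_F-Q)^2\rho''(Q)\dd t$. This is the squared Wasserstein distance with de Wet's location weight. The remaining part of \eqref{eq:S} accounts for the scale.

\begin{theorem}\label{thm:exact}
\begin{enumerate}
\item Let $G$ be regular log-concave. Then
\[
T(F)=\inf_{\theta,\sigma}S\big(F(\theta+\sigma\,\cdot)\big)\ge0,
\]
and $T$ vanishes on $\Gls$. For $F=F_n$ the minimizers are the maximum likelihood estimates, and
\be\label{eq:cochran}
nS(F_n)=nT_n+L_n,\qquad L_n=\hat l_n-\sum_{i=1}^n\ln g(X_i).
\ee
\item Suppose also that $\rho$ is strictly convex on $I$. If $T(F^{(m)})\to0$ and $F^{(m)}$ converges weakly to a nondegenerate $F$, then $F\in\Gls$. In particular $T$ vanishes only on $\Gls$.
\item Conversely, let $g$ be any bounded density with finite variance that is twice continuously differentiable on $I$, and let $J\in L^2(0,1)$. Suppose that $\int_0^1JQ_F\dd t\le\Sigma(F)$ for all nondegenerate $F$ with finite variance, with equality at $F=G$. Then $g$ is log-concave and $J=\psi\circ Q$.
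\end{enumerate}
\end{theorem}

\begin{rem}
An identity like \eqref{eq:cochran} can be manufactured by adding $L_n$ to any invariant statistic. Here the left side is the explicit divergence \eqref{eq:S}, which involves no fitted parameters. Part (3) shows, for smooth densities, that neither the class of families nor the coefficients in \eqref{eq:Lambda} can be changed. Strict convexity cannot be omitted from (2), since $T\equiv0$ for the Laplace family.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Convexity of $\rho$ gives $S\ge D\ge0$. Integrating term by term,
\be\label{eq:DS}
D(F)=\int\rho\dd F-H-\Lambda(F)+1,\qquad S(F)=\int\rho\dd F-H-\ln\Lambda(F).
\ee
Since $\Lambda(F(\theta+\sigma\,\cdot))=\Lambda(F)/\sigma$ and $S(G)=0$, part (1) follows.

In (2) there are affine images $\tilde F^{(m)}$ of $F^{(m)}$, with positive scale factors, such that $D(\tilde F^{(m)})\to0$. Along a subsequence the integrand of $D$ tends to $0$ almost everywhere. By strict convexity the quantile functions then tend to $Q$ almost everywhere, so $\tilde F^{(m)}\to G$ weakly. The convergence of types theorem gives $F\in\Gls$.

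For (3), let $\delta$ be smooth with compact support in $(0,1)$. For small $|\eta|$, $Q+\eta\delta$ is a quantile function. The information inequality gives $\Sigma(G)=1$. Taking $\theta=0$ and $\sigma=1$ in \eqref{eq:Sigma}, we obtain
\[
\ln\Big(1+\eta\int J\delta\Big)\le\int\big[\rho(Q+\eta\delta)-\rho(Q)\big].
\]
The terms of first order in $\eta$ give $J=\psi\circ Q$. Those of second order give $\int\rho''(Q)\delta^2+(\int J\delta)^2\ge0$. Every interval supports a nonzero $\delta$ with $\int J\delta=0$, so $\rho''\ge0$.
\end{proof}

We now describe the limit. Let $\nu$ be the measure $\mathrm d(\psi\circ Q)=-\mathrm dh'$ on $(0,1)$, and let $\mathrm d\mu=\mathrm d\nu/h$. Let $\cH$ be the space of functions in $L^2(0,1)$ with integral zero. It contains $\ell=\rho\circ Q-H=-\ln h-H$, by \eqref{eq:h}, and the plane of scores
\[
\cS=\operatorname{span}\{\psi(Q),\ Q\psi(Q)-1\}.
\]
For $u\in\cH$ put $y_u(t)=\int_0^tu$ and
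\be\label{eq:q}
q(u)=\int y_u^2\dd\mu+\langle u,\ell\rangle^2 .
\ee
With $\Delta_n=[1/n,1-1/n]$, the centring and norming constants are
\[
a_n=\int_{\Delta_n}t(1-t)\dd\mu(t)+\|\ell\|^2,\qquad
b_n^2=2\iint_{\Delta_n^2}K^2(s,t)\dd\mu(s)\dd\mu(t).
\]
The type of the limit is decided by
\be\label{eq:E}
r=\frac g{G(1-G)},\qquad \cE(G)=\int_I\frac{r'(x)^2}{r(x)^3}\dd x .
\ee
Note that $\cE(G)=0$ exactly for the logistic laws.

\begin{theorem}\label{thm:limit}
Let $G$ be regular log-concave and let the sample come from $G$.
\begin{enumerate}
\item We have $q(u)=\langle u,\A u\rangle$ for a self-adjoint operator $0\le\A\le1$ on $\cH$. Moreover $\A u=u$ if and only if $u\in\cS$.
\item If $\cE(G)<\infty$, then $\A$ is Hilbert--Schmidt, with eigenvalues $1=\lambda_1=\lambda_2>\lambda_3\ge\lambda_4\ge\dots$. Jointly,
\begin{align*}
2nS(F_n)-a_n&\ \toD\ \sum_{k=1}^\infty\lambda_k(Z_k^2-1),\\
2nT_n-(a_n-2)&\ \toD\ \sum_{k=3}^\infty\lambda_k(Z_k^2-1),
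\end{align*}
where the $Z_k$ are independent standard normal variables.
\item The sequence $a_n$ is bounded if and only if $r$ is bounded. In that case $\cE(G)<\infty$ and $2nT_n\toD\sum_{k\ge3}\lambda_kZ_k^2$.
\item If $\cE(G)=\infty$, then $b_n\to\infty$ and $(2nT_n-a_n)/b_n\toD Z_1$.
\end{enumerate}
In particular, $nT_n$ converges in distribution after subtraction of constants if and only if $\cE(G)<\infty$.
\end{theorem}

The proof rests on two lemmas. Statements about the endpoint $0$ have counterparts at $1$, obtained by reflecting $G$. Put
\[
\e(t)=1-\frac{th'(t)}{h(t)},\qquad m_j=\int_{(2^{-j-1},\,2^{-j}]}s\dd\mu(s),\quad j\ge1 .
\]

\begin{lemma}\label{lem:tails}
Let $G$ be regular log-concave.
\begin{enumerate}
\item[(a)] We have $\e(t)h(t)=\int_{(0,t]}s\dd\nu(s)$, $0\le\e(t)\le1/(1-t)$ and $m_j\le4$. In particular $a_n=O(\ln n)$.
\item[(b)] The following are equivalent: $b_n$ is bounded; $\sum m_j^2<\infty$ at both endpoints; $\cE(G)<\infty$. They imply $\e(0+)=0$ and
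\be\label{eq:an}
a_n=\ln\big(nh(1/n)\big)+\ln\big(nh(1-1/n)\big)+O(1).
\ee
\item[(c)] The following are equivalent: $a_n$ is bounded; $\sum m_j<\infty$ at both endpoints; $r$ is bounded.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:approx}
Let $G$ be regular log-concave. A sample from $G$ and Brownian bridges $B_n$ can be defined on one probability space so that
\be\label{eq:approx}
2nD(F_n)=\int_{\Delta_n}B_n^2\dd\mu+R_n ,
\ee
where $R_n=O_P(1)$, and $R_n=o_P(1)$ if $\cE(G)<\infty$. On the same space, for every $u\in\cH$,
\be\label{eq:linear}
\frac1{\sqrt n}\sum_{i=1}^nu(G(X_i))=W_n(u)+o_P(1),\qquad W_n(u)=\int_0^1u\dd B_n .
\ee
\end{lemma}

Both lemmas are proved in the Appendix.

\begin{proof}[Proof of Theorem \ref{thm:limit}]
\emph{The operator.} For $u\in\cH$ let
\[
Mu=u-y_u\frac{h'}h=h\Big(\frac{y_u}h\Big)' .
\]
By \eqref{eq:h} and Hardy's inequality, $M$ is bounded from $\cH$ to $L^2(0,1)$. Suppose first that $y_u$ has compact support in $(0,1)$. Since $\mathrm d(h'/h)=-\mathrm d\mu-(h'/h)^2\dd t$, integration by parts gives
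\[
\int_0^1(Mu)^2=\|u\|^2-\int y_u^2\dd\mu,\qquad \int_0^1Mu=\int_0^1u\ln h=-\langle u,\ell\rangle .
\]
Such $u$ are dense in $\cH$, and on them $u\mapsto y_u\in L^2(\mu)$ is a contraction. Convergence in $\cH$ also implies uniform convergence of $y_u$. So both identities extend to $\cH$, and
\be\label{eq:key}
\|u\|^2-q(u)=\int_0^1(Mu)^2-\Big(\int_0^1Mu\Big)^2\ge0 .
\ee
Equality holds exactly when $Mu$ is constant. As $Q'=1/h$, this means $y_u=h\cdot(a+cQ)$ for constants $a$ and $c$, that is, $u\in\cS$. This proves (1). Let $f_1,f_2$ be an orthonormal basis of $\cS$.

\emph{The scalar term.} We work on the space of Lemma~\ref{lem:approx}. By \eqref{eq:approx} and Lemma~\ref{lem:tails}(a), $nD(F_n)=O_P(\ln n)$. So \eqref{eq:DS} and \eqref{eq:linear} give $\sqrt n(\Lambda(F_n)-1)=W_n(\ell)+o_P(1)$. Therefore
\be\label{eq:Sexp}
2nS(F_n)=\int_{\Delta_n}B_n^2\dd\mu+W_n(\ell)^2+R_n+o_P(1).
\ee

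\emph{The likelihood ratio.} Write the densities of $\Gls$ as $b\,g(bx+a)$. The function $\sqrt g$ is absolutely continuous and $(1+|x|)(\sqrt g)'\in L^2(\R)$. Hence the family is differentiable in quadratic mean at $(a,b)=(0,1)$, with score $(-\psi,1-x\psi)$ and nonsingular information matrix $\mathcal I$. By \cite[Theorem 7.2]{vdV}, the log-likelihood ratio at $(0,1)+z/\sqrt n$ is
\be\label{eq:lan}
z^\top\zeta_n-\tfrac12z^\top\mathcal Iz+o_P(1)
\ee
for each $z\in\R^2$, where $\zeta_n$ is the normalized sum of the scores.

The log-likelihood ratio is concave in $z$. With probability tending to one it is finite at the corners of any given square, and hence on the square. For concave random functions pointwise convergence in probability is uniform on compact sets \cite{HP}, so the remainder in \eqref{eq:lan} is locally uniform. Concavity then confines the supremum to a ball of radius $O_P(1)$. Together with \eqref{eq:linear} this gives
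\be\label{eq:wilks}
2L_n=\zeta_n^\top\mathcal I^{-1}\zeta_n+o_P(1)=W_n(f_1)^2+W_n(f_2)^2+o_P(1).
\ee

\emph{The limits.} Let $\A_0$ and $\A_{0,n}$ be the operators of the forms $\int y_u^2\dd\mu$ and $\int_{\Delta_n}y_u^2\dd\mu$. Then $0\le\A_{0,n}\le\A_0\le1$, and the squared Hilbert--Schmidt norm of $\A_{0,n}$ is $b_n^2/2$.

The process $W_n$ is isonormal on $\cH$, and $B_n(s)=W_n(1_{(0,s]}-s)$. For a symmetric Hilbert--Schmidt operator $\mathsf C$ with eigenvalues $c_k$ and orthonormal eigenvectors $v_k$, let
\[
\chi_n(\mathsf C)=\sum_kc_k\big(W_n(v_k)^2-1\big)
\]
be its double Wiener integral. It is linear in $\mathsf C$ and has variance $2\|\mathsf C\|_{HS}^2$. Now \eqref{eq:Sexp} reads
\be\label{eq:chaos}
2nS(F_n)-a_n=\chi_n(\A_{0,n}+\ell\otimes\ell)+R_n+o_P(1).
\ee

If $\cE(G)<\infty$, then $\iint K^2\dd\mu\dd\mu<\infty$ by Lemma~\ref{lem:tails}(b). So $\A_{0,n}\to\A_0$ in Hilbert--Schmidt norm, and the right side of \eqref{eq:chaos} is $\chi_n(\A)+o_P(1)$. By (1), $f_1$ and $f_2$ are the first two eigenvectors of $\A$. By \eqref{eq:cochran} and \eqref{eq:wilks}, passing to $T_n$ removes their terms. This proves (2). Part (3) follows from Lemma~\ref{lem:tails}(b) and (c), because $a_n$ increases to the trace of $\A$.

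If $\cE(G)=\infty$, then $b_n\to\infty$ and
\be\label{eq:normalcase}
2nT_n-a_n=\chi_n(\A_{0,n})+O_P(1).
\ee
The eigenvalues of $\A_{0,n}$ lie in $[0,1]$, so Lyapunov's theorem gives (4).
\end{proof}

\begin{rem}\label{rem:examples}
Suppose $\rho$ is smooth in the tails. Near $0$ we have $h(s)/s\ge|\psi(Q(s))|$, so $m_j$ is at most the supremum of $\psi'/\psi^2$ over the corresponding quantiles. This gives $m_j=O(1/j)$, and hence $\cE(G)<\infty$, for the Gumbel law and for the densities proportional to $e^{-|x|^p}$, $p>1$. For the gamma laws with shape $a>2$ one has $\e(0+)=1/a$, so part (4) applies.

For the normal law $\A_0$ has the eigenvalue $1/k$ on the $k$th Hermite polynomial. The term $\ell\otimes\ell$ raises the second eigenvalue from $1/2$ to $1$, and we recover the theorem of \cite{BCMR}.
\end{rem}

\section{Explicit series for the logistic and Gumbel families}
\label{sec:series}

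For the logistic law $h(t)=t(1-t)$ and $H=2$. The statistic compares the maximized likelihood with Gini's mean difference:
\be\label{eq:Tlog}
T_n=-\frac{\hat l_n}n-2-\ln\Big(\frac1{n^2}\sum_{i<j}|X_i-X_j|\Big).
\ee
For the Gumbel law $G(x)=1-\exp(-e^x)$ we have $h(t)=-(1-t)\ln(1-t)$. Applied to logarithms, the Gumbel statistic tests for the Weibull family with unknown shape and scale. Below $\Psi$ is the digamma function.

\begin{theorem}\label{thm:series}
\begin{enumerate}
\item Under the logistic null hypothesis,
\[
2nT_n\ \toD\ \sum_{l=1}^\infty\frac{Z_{2l+1}^2}{(l+1)(2l+1)}+\sum_{l=1}^\infty\frac{2Z_{2l+2}^2}{z_l(z_l+1)},
\]
where $z_l$ is the unique root in $(2l,2l+2)$ of
\be\label{eq:digamma}
\Psi\Big(1-\frac z2\Big)+\Psi\Big(\frac{3+z}2\Big)=\Psi\Big(\frac12\Big)+\Psi(2).
\ee
\item Under the Gumbel null hypothesis, Theorem~\ref{thm:limit}(2) holds. For $k\ge3$, $1/\lambda_k$ is the unique root in $(k-1,k)$ of $\Psi(2-z)=\Psi(1)$.
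\end{enumerate}
\end{theorem}

\begin{proof}
In the logistic case $r\equiv1$ and $\mathrm d\mu=2\dd t/(t(1-t))$. Let $u_k=\sqrt{2k+1}\,P_k(2t-1)$, $k\ge1$, be the Legendre basis of $\cH$. Legendre's equation gives $y_{u_k}=-t(1-t)u_k'/(k(k+1))$. As in \cite{AD}, it follows that
\[
\A_0u_k=\gamma_ku_k,\qquad\gamma_k=\frac2{k(k+1)} .
\]
We have $-\int_0^1P_k(2t-1)\ln(1-t)\dd t=1/(k(k+1))$. So $\ell_k=\langle\ell,u_k\rangle$ equals $\sqrt{2k+1}\,\gamma_k$ for even $k$ and $0$ for odd $k$.

The $\gamma_k$ with odd $k$ are therefore eigenvalues of $\A=\A_0+\ell\otimes\ell$. On the span of the even $u_k$ the eigenvalues of this rank-one perturbation are simple, and they are the roots of
\be\label{eq:secular}
\phi(\lambda):=\sum_{k\text{ even}}\frac{\ell_k^2}{\lambda-\gamma_k}=1 .
\ee
The function $\phi$ decreases between its poles. There is thus one root above $\gamma_2$ and one in each interval $(\gamma_{2l+2},\gamma_{2l})$. For $\lambda=2/(z(z+1))$, partial fractions give
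\begin{align*}
\phi(\lambda)&=\sum_{l\ge1}\Big(\frac1{l-z/2}+\frac1{l+(1+z)/2}-\frac1l-\frac1{l+1/2}\Big)\\
&=\Psi(1)+\Psi\Big(\frac32\Big)-\Psi\Big(1-\frac z2\Big)-\Psi\Big(\frac{3+z}2\Big).
\end{align*}
So \eqref{eq:secular} is \eqref{eq:digamma}. The root $z=1$ and the eigenvalue $\gamma_1=1$ give the two deleted terms, and Theorem~\ref{thm:limit}(3) applies.

In the Gumbel case $\cE(G)<\infty$ by Remark~\ref{rem:examples}. In the variable $v=-\ln(1-t)$ we have $\mathrm d\mu=e^v\dd v/v$ and $\ell=v-\ln v-H$. The Laguerre polynomials $u_k(v)$, $k\ge1$, form an orthonormal basis of $\cH$, with $y_{u_k}=-ve^{-v}u_k'(v)/k$. Hence $\A_0u_k=u_k/k$.

Since $\langle-\ln v,u_k\rangle=1/k$ and $v=1-u_1$, we get $\ell_1=0$ and $\ell_k=1/k$ for $k\ge2$. With $\lambda=1/z$, the analogue of \eqref{eq:secular} is
\[
1=\sum_{k\ge2}\Big(\frac1{k-z}-\frac1k\Big)=\Psi(2)-\Psi(2-z).
\]
Its positive roots are $z=1$ and one point in each interval $(k-1,k)$, $k\ge3$.
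\end{proof}

\section{Performance of the tests}
\label{sec:power}

\subsection{Fixed and local alternatives}

The test of level $\alpha\in(0,1)$ rejects when $T_n$ exceeds its null $(1-\alpha)$-quantile. Let $p_n$ be its $p$-value. A sequence of alternative densities $g_n$ is said to have score $u\in\cH$ if $\sqrt n(\sqrt{g_n}-\sqrt g)\to\frac12u(G)\sqrt g$ in $L^2(\R)$.

\begin{theorem}\label{thm:power}
Let $G$ be regular log-concave, with $\rho$ strictly convex on $I$.
\begin{enumerate}
\item For a sample from any nondegenerate $F\notin\Gls$, with no moment assumption, $\limsup n^{-1}\ln p_n<0$ almost surely.
\item If $\cE(G)<\infty$, the limiting power against a sequence with score $u$ exceeds $\alpha$ for every $u\notin\cS$.
\item If $\cE(G)=\infty$, the limiting power equals $\alpha$ for every $u\in\cH$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By Theorem~\ref{thm:exact}(2), $T\ge\tau$ on some weak neighbourhood of $F$, for some $\tau>0$. So almost surely $T_n\ge\tau$ for all large $n$. Since $T_n\le S(F_n)$, it suffices to show that under $G$
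\be\label{eq:ld}
\limsup n^{-1}\ln P\big(S(F_n)\ge\tau\big)\le-\tau .
\ee
Rescale $G$ so that $\max g=1$. We have $\int_0^1\ln h=-H$, and $\ln h$ is concave and nonpositive. Hence
\be\label{eq:mid}
\sum_{k=1}^{n-1}\ln h\Big(\frac kn\Big)\ge n\int_{1/(2n)}^{1-1/(2n)}\ln h\ge-nH .
\ee
Use $X_{1,n}$ and the $n-1$ spacings as coordinates, and write $\Lambda=\Lambda(F_n)$. The spacings with $\Lambda\le x$ form a simplex of volume $v_nx^{n-1}$, where $v_n\le e^{nH}/(n-1)!$ by \eqref{eq:mid}. By \eqref{eq:DS}, the density of the ordered sample is
\[
n!\prod_ig(x_i)=n!\,e^{-nH}\Lambda^{-n}e^{-nS(F_n)} .
\]
Therefore
\[
P\big(S(F_n)\ge\tau,\ \Lambda\ge1/n,\ |X_{1,n}|\le n^2\big)\le2n^3(n-1)e^{-n\tau}\int_{1/n}^\infty\frac{\mathrm dx}{x^2}\le2n^5e^{-n\tau}.
\]
The density is also at most $n!\,g(x_1)$, which gives $P(\Lambda<1/n)\le e^{nH}n^{2-n}$. Log-concave tails are at most exponential, so $P(|X_{1,n}|>n^2)\le Cne^{-cn^2}$. These three bounds prove \eqref{eq:ld}.

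(2) Under $G$ the log-likelihood ratio of the alternative is $W_n(u)-\|u\|^2/2+o_P(1)$. Let $f_k$ be the eigenvectors of $\A$. By Le Cam's third lemma and the proof of Theorem~\ref{thm:limit}, the limit of $2nT_n-(a_n-2)$ under the alternative is
\[
\sum_{k\ge3}\lambda_k\big((Z_k+\langle u,f_k\rangle)^2-1\big).
\]
Strict convexity makes $\mu$ charge every interval. So $\A$ is injective, all $\lambda_k$ are positive, and the $f_k$ form a basis. If $u\notin\cS$, then $\langle u,f_k\rangle\ne0$ for some $k\ge3$. Shifting this $Z_k$ strictly increases the rejection probability, because $P((Z_k+c)^2>x)>P(Z_k^2>x)$ for $c\ne0$ and $x>0$. The other shifts do not decrease it.

(3) Let $\Pi$ be the projection onto $u^\perp$. The operator $\A_{0,n}-\Pi\A_{0,n}\Pi$ has rank at most $2$ and norm at most $2$. Hence \eqref{eq:normalcase} remains true with $\chi_n(\Pi\A_{0,n}\Pi)$, which is independent of $W_n(u)$. By Le Cam's third lemma the normal limit is unchanged under the alternative.
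\end{proof}

\subsection{Comparison with the weighted logistic test}

Let $G$ be logistic and put $\|u\|_0^2=\langle u,\A_0u\rangle$. The limit of $nV_n$ for the weight $6t(1-t)$, found in \cite[Theorem~1]{BK}, and the limit of $2nT_n$ are Gaussian quadratic forms. Up to a constant factor they correspond to
\[
q_V(u)=\min_{v\in\cS}\|u-v\|_0^2,\qquad q_T(u)=\min_{v\in\cS}\big(\|u-v\|_0^2+\langle u-v,\ell\rangle^2\big).
\]
The local approximate Bahadur slope of such a form in the direction $u$ is its value at $u$ divided by its largest eigenvalue. For $u\notin\cS$, let $\operatorname{eff}(u)$ be the slope of $q_T$ divided by that of $q_V$. This is an asymptotic comparison, and we make no claim about power at a fixed sample size.

\begin{theorem}\label{thm:compare}
For the logistic family, $\operatorname{eff}(u)\ge1$ for all $u\in\cH\setminus\cS$. The inequality is strict outside a closed hyperplane, and $\sup_u\operatorname{eff}(u)=\infty$.
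\end{theorem}

\begin{proof}
In \eqref{eq:secular} we have $\ell_2^2=5/9$ and
\[
\sum_{k\ge4}\ell_k^2\le4\sum_{k\ge4}\big(k^{-2}-(k+1)^{-2}\big)=\tfrac14 .
\]
Thus $\phi(1/6)\le-10/3+15/4<1$, and the root in $(1/10,1/3)$ lies below $1/6$. The largest eigenvalue of $q_T$ is therefore $\gamma_3=1/6$. Since $q_V\le q_T$ and $q_V(u_3)=1/6$, the same holds for $q_V$. Hence $\operatorname{eff}=q_T/q_V\ge1$.

Suppose that $q_T\le Cq_V$. The minimizer $v$ in $q_T(u)$ then satisfies $\|v\|_0+|\langle u-v,\ell\rangle|\le C'\|u\|_0$. As $\cS$ is finite dimensional, this gives $|\langle u,\ell\rangle|\le C''\|u\|_0$ for all $u$. That contradicts $\sum\ell_k^2/\gamma_k=\infty$, so the efficiency is unbounded.

Finally, $q_T(u)=q_V(u)$ exactly when $\langle u-v_0(u),\ell\rangle=0$, where $v_0(u)$ is the minimizer in $q_V(u)$. This expression is a continuous linear functional of $u$, and by the previous paragraph it is not identically zero.
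\end{proof}

\section{The joint distribution of the spacings}
\label{sec:spacings}

The spacings of an exponential sample are independent exponential variables. For other smooth laws this remains asymptotically true for finitely many central spacings \cite{P}. The integral \eqref{eq:E} decides how far it extends to all spacings at once.

Let $P_n$ be the law of $(X_{k+1,n}-X_{k,n})_{1\le k<n}$ under $G$. Let $P_n^*$ be the law of independent exponential variables with rates $nh(k/n)$. For the logistic family $P_n^*$ is the gap law of Rybicki's one-dimensional gravitating gas \cite{Ry}; it also appears in \cite{Mo}.

\begin{theorem}\label{thm:spacings}
Let $G$ be regular log-concave. If $\cE(G)<\infty$, then $P_n$ is contiguous to $P_n^*$: for any events $A_n$, $P_n^*(A_n)\to0$ implies $P_n(A_n)\to0$. If $\cE(G)=\infty$, then $\sup_A|P_n(A)-P_n^*(A)|\to1$.
\end{theorem}

\begin{proof}
The density of $P_n^*$ is $e^{-n\Lambda(F_n)}\prod_knh(k/n)$, and that of $P_n$ is $n!\int\prod_ig(X_i+\theta)\dd\theta$. By \eqref{eq:DS},
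\[
\frac{\mathrm dP_n}{\mathrm dP_n^*}=\frac{n!\,e^{n-nH}}{\prod_knh(k/n)}\;e^{-nD(F_n)}\int_\R\prod_i\frac{g(X_i+\theta)}{g(X_i)}\dd\theta .
\]
Under $G$ the logarithm of the last integral is $-\frac12\ln n+O_P(1)$. Indeed, \eqref{eq:lan} holds uniformly for bounded $\sqrt n\,\theta$, and concavity gives exponential decay in $\sqrt n|\theta|$ outside an interval of length $O_P(1)$. Stirling's formula now yields
\be\label{eq:LR}
\ln\frac{\mathrm dP_n}{\mathrm dP_n^*}=c_n-nD(F_n)+O_P(1),\qquad c_n=\ln n+n\int_0^1\ln h-\sum_{k=1}^{n-1}\ln h\Big(\frac kn\Big).
\ee
The first inequality in \eqref{eq:mid} uses only concavity. Together with the monotonicity of $h$ near the endpoints, it gives for large $n$
\[
2c_n\le\ln\big(nh(1/n)\big)+\ln\big(nh(1-1/n)\big).
\]

If $\cE(G)<\infty$, then $2c_n\le a_n+O(1)$ by \eqref{eq:an}. Also $2nD(F_n)=a_n+O_P(1)$, by \eqref{eq:approx} and the boundedness of $b_n$. So $\mathrm dP_n/\mathrm dP_n^*$ is bounded in $P_n$-probability, which implies contiguity.

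If $\cE(G)=\infty$, then $(2nD(F_n)-a_n)/b_n$ is asymptotically normal and $b_n\to\infty$. For each $C>0$, the log-likelihood ratio \eqref{eq:LR} thus lies in $[-C,C]$ with $P_n$-probability tending to $0$. It lies below $-C$ with $P_n$-probability at most $e^{-C}$. The event that it exceeds $C$ therefore has $P_n$-probability at least $1-e^{-C}-o(1)$, while its $P_n^*$-probability is at most $e^{-C}$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:tails}}

Let $N(t)=h(t)-th'(t)=\e(t)h(t)$. Then $\mathrm dN=t\dd\nu$. Near $0$ we have $0\le th'\le h$, so $N(0+)=0$. This gives the formula in (a), and the bounds on $\e$ follow from \eqref{eq:h}.

Write $h_j,N_j,\e_j$ for the values at $2^{-j}$. On the block $[2^{-j-1},2^{-j}]$ the function $N$ increases, and by \eqref{eq:h} the function $h$ varies by a factor of at most $2$. Hence, for $t$ in this block,
\be\label{eq:blocks}
m_j\le2\e_j\le4,\qquad\e_{j+1}/2\le\e(t)\le2\e_j .
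\ee
This completes (a). It also shows that $\int_{(0,1/2]}s^2\dd\mu<\infty$.

We next bound $\e_j$ in terms of the $m_j$. For large $j$, $h$ increases on $(0,2^{-j}]$, so $\e_j\le1$ and $N_j-N_{j+1}\le m_jh_j$. The tangents at $2^{-j}$ and $2^{-j-1}$ give
\[
h_{j+1}\le h_j(1+\e_j)/2,\qquad h_j\le h_{j+1}(2-\e_{j+1}).
\]
The first of these yields
\be\label{eq:rec}
\e_{j+1}\ge\frac{2\e_j}{1+\e_j}-2m_j .
\ee

Assume that $m_j\to0$. We claim that $\e_j\to0$. If not, then for every small $\eta>0$ we have $\e_j>\eta$ infinitely often. The map $x\mapsto2x/(1+x)$ is increasing and exceeds $x$ by a fixed amount on $[\eta,1-\eta]$. By \eqref{eq:rec}, $\e_j$ eventually passes $1-\eta$ and stays above it. Thus $\e_j\to1$, and the second tangent inequality gives $h_{j+1}/h_j\to1$. But finite Fisher information implies $h(t)\le\sqrt t\,\|h'\|_2$, a contradiction.

Once $\e_j\le1/3$, inequality \eqref{eq:rec} gives $\e_j\le\frac23\e_{j+1}+\frac43m_j$. Iterating,
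\[
\e_j\le\frac43\sum_{i\ge0}\Big(\frac23\Big)^im_{j+i}
\]
for large $j$. Together with \eqref{eq:blocks} this shows that, for $p=1,2$,
\be\label{eq:equiv}
\sum_jm_j^p<\infty\iff\sum_j\e_j^p<\infty\iff\int_0^{1/2}\e^p(t)\frac{\mathrm dt}t<\infty .
\ee

Let $f=\ln(r\circ Q)$. Then
\[
f'(t)=-\frac{\e(t)}t+\frac1{1-t},\qquad\cE(G)=\int_0^1t(1-t)f'(t)^2\dd t .
\]
So the conditions \eqref{eq:equiv}, imposed at both endpoints, say for $p=1$ that $r$ is bounded, and for $p=2$ that $\cE(G)<\infty$. Boundedness of $a_n$ is plainly the same as $\sum m_j<\infty$ at both endpoints. This proves (c).

For $s$ in block $i$ and $t$ in block $j$ we have $K^2(s,t)\le2^{1-|i-j|}st$, and $K^2(s,t)\ge st/8$ if $i=j$. For $s\le1/2\le t$ we have $K^2=s^2(1-t)^2$, which is integrable for $\mu\otimes\mu$. Hence $b_n$ is bounded if and only if $\sum m_j^2<\infty$ at both endpoints. In that case $\e(0+)=0$, by the claim and \eqref{eq:blocks}.

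Finally, differentiating $\e=N/h$ gives $t\dd\mu=\mathrm d\e+\e(1-\e)\dd t/t$. If $\cE(G)<\infty$, it follows that
\[
\int_{[1/n,1/2]}t(1-t)\dd\mu=\int_{1/n}^{1/2}\e(t)\frac{\mathrm dt}t+O(1)=\ln\big(nh(1/n)\big)+O(1).
\]
Adding the other half proves \eqref{eq:an}. \qed

\section{Proof of Lemma \ref{lem:approx}}

Let $U_n$ be the empirical distribution function of the uniform variables $G(X_i)$, and let $\alpha_n(t)=\sqrt n(U_n(t)-t)$. We use the following weighted approximation.

\begin{theorem*}[M. Cs\"org\H o, S. Cs\"org\H o, Horv\'ath and Mason \cite{CCHM}]
The uniform variables and Brownian bridges $B_n$ can be constructed on one probability space so that, for every $0\le\gamma<1/4$,
\[
\sup_{t\in\Delta_n}\frac{n^\gamma\,|\alpha_n(t)-B_n(t)|}{(t(1-t))^{1/2-\gamma}}=O_P(1).
\]
\end{theorem*}

This gives \eqref{eq:linear} for step functions. The normalized sum and $W_n(u)$ are both isometric in $u$, so \eqref{eq:linear} extends to $\cH$. From now on $\gamma=1/8$ and $n\ge16$, and $\Omega_{n,R}$ is the event that the supremum above is at most $R$.

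\emph{A representation of $D(F_n)$.} If $x_0,y\in I$ and $\psi$ is continuous at $x_0$, then
\[
\rho(y)-\rho(x_0)-\psi(x_0)(y-x_0)=\iint1\{x_0<z<x<y\text{ or }y\le x<z<x_0\}\dd\psi(z)\dd x .
\]
Take $x_0=Q(t)$ and $y=Q_n(t)$, and integrate over $t$, using that $Q_n(t)\le x$ if and only if $t\le F_n(x)$. The substitutions $s=G(z)$ and $u=G(x)$ then give
\begin{gather*}
2nD(F_n)=\int Y_n(s)\dd\mu(s),\\
Y_n(s)=2n\int_0^1\big[\sgn(s-u)\,(U_n(u)-s)\big]_+\frac{h(s)}{h(u)}\dd u .
\end{gather*}
This is a weighted form of Vervaat's process \cite{Ve}. By reflection it suffices to treat $s\le1/2$.

\emph{The range $8/n\le s\le1/2$.} Put $k=ns$ and $v=s(1-s)$, and substitute $u=s-y\sqrt{v/n}$. Then $|u-s|\le|y|\,s\,k^{-1/2}$, and
\begin{align}
\frac{Y_n(s)}v&=2\int\Big[\sgn(y)\frac{\alpha_n(u)}{\sqrt v}-|y|\Big]_+\frac{h(s)}{h(u)}\dd y,\label{eq:Y1}\\
\frac{B_n^2(s)}v&=2\int_\R\Big[\sgn(y)\frac{B_n(s)}{\sqrt v}-|y|\Big]_+\dd y .\label{eq:Y2}
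\end{align}
The first integral is over the $y$ with $0<u<1$.

Rosenthal's inequality and $1/n\le s$ give $E\alpha_n^6(u)\le Cu(1-u)\max(u,s)^2$. By \eqref{eq:h}, $u(1-u)h(s)/h(u)\le\max(u,s)$. Also $(|z|-|y|)_+\le z^6/|y|^5$. So for $|y|\ge1$ the integrand in \eqref{eq:Y1} has mean at most
\[
C\,\frac{\max(u,s)^3}{s^3|y|^5}\le\frac{C'}{y^2}.
\]
The same bound holds in \eqref{eq:Y2}. The set $|y|>k^{1/16}$ thus contributes $O(k^{-1/16})$ to the mean of each integral.

For $|y|\le k^{1/16}$ we have $|u-s|\le sk^{-7/16}\le s/2$, so $u\in\Delta_n$. Here
\[
\Big|\frac{h(s)}{h(u)}-1\Big|\le Ck^{-7/16},\qquad E|B_n(u)-B_n(s)|\le\sqrt s\,k^{-7/32},
\]
and on $\Omega_{n,R}$ also $|\alpha_n(u)-B_n(u)|\le CR\sqrt s\,k^{-1/8}$. On that event the two integrands therefore differ in mean by at most $C_Rk^{-1/8}$. Altogether,
\[
E\big[\,|Y_n(s)-B_n^2(s)|\,;\,\Omega_{n,R}\big]\le C_R\,s\,(ns)^{-1/16}.
\]
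The integral of this bound over $[8/n,1/2]$ with respect to $\mu$ is at most
\be\label{eq:err1}
C_R'\sum_{j\ge1,\ 2^j\le n}m_j\,(2^j/n)^{1/16}.
\ee

\emph{The range $s<8/n$.} For $u<s$ we have $E[U_n(u)-s]_+\le u$ and $u/h(u)\le s/h(s)$. For $u>s$ we have $E[s-U_n(u)]_+\le sP(nU_n(u)\le7)$. Fubini's theorem and Lemma~\ref{lem:tails}(a) give
\be\label{eq:err2}
E\int_{(0,8/n)}Y_n\dd\mu\le2n\int_{(0,8/n)}s^2\dd\mu+2n\int_0^1P\big(nU_n(u)\le7\big)\,\e(u)\dd u .
\ee
The first term is at most a constant times $\sup\{m_j:2^j\ge n/16\}$. So is the mean of $\int_{[1/n,8/n)}B_n^2\dd\mu$. For the second term we use $\e(u)\le1/(1-u)$ and
\[
n\int_0^1P\big(nU_n(u)\le7\big)\frac{\mathrm du}{1-u}=\sum_{i=0}^7\frac n{n-i}\le16 .
\]
The part of this integral over $u>\delta$ tends to $0$ for each $\delta>0$.

Since $m_j\le4$, all the error terms are bounded in $n$. If $\cE(G)<\infty$, then $m_j\to0$ and $\e(0+)=0$ by Lemma~\ref{lem:tails}(b), and they all tend to $0$. Finally, $P(\Omega_{n,R})$ is uniformly close to $1$ when $R$ is large. This proves \eqref{eq:approx}. \qed

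\end{document}
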